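# Sign Symmetry and Efficient Community Detection in the Hypergraph Embedding Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypergraph embedding model of Zhen and Wang can be estimated consistently at link probabilities of order nearly $n^{1-m}$, provided that a non-convex likelihood is optimized well enough. We ask which embeddings allow this in polynomial time. When the embedding vectors fluctuate in all directions, the answer depends on one finite group: the coordinate sign changes that preserve their distribution. If this group is trivial, a polynomial-time method recovers the communities and the embedding whenever the average degree $d$ diverges, with embedding error $O_p(d^{-1/2})$. Otherwise, assuming the hardness of noisy XOR, consistent estimation needs link probabilities of order $n^{-m/2-o(1)}$, and we find the exact limiting risk of the best efficient estimator below that level. The intermediate thresholds expected in block models never occur.

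**Keywords:** Computational threshold, graph projection, latent space model, noisy XOR, sparse network

## 1 Introduction

Hypergraph networks record interactions among several entities at once, and they are usually very sparse. The hypergraph embedding model (HEM) of Zhen and Wang (2023) pads small hyperedges with a null vertex and assigns each vertex a vector in $\mathbb R^r$. Link probabilities are a sparsity factor $s_n$ times a logistic function of a symmetric CP tensor. Unlike a block model, HEM lets the members of a community vary in every direction. For hyperedges of size at most $m$, Zhen and Wang prove consistency when $s_n\gg n^{1-m}\log n$. Their theory applies to any estimate that fits the data at least as well as the truth, which they expect from an algorithm started near the truth. Statistical guarantees have since been extended to directed hypergraphs (Zhu et al., 2026).

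Efficient methods at this sparsity work with graph projections. For block models with informative pairwise marginals, they succeed even at bounded degree (Stephan and Zhu, 2022; Fernandez et al., 2026). Projection can lose information, however, and Ke et al. (2019) therefore use tensor power iteration from a suitable initial value. If the first informative marginal of a block model has order $k\ge2$, the computational threshold is expected at $s_n\asymp n^{k/2-m}$ (Feldman et al., 2018; Kunisky, 2024). Fu and Sohn (2026) obtain low-degree estimation thresholds in related planted models. None of these results says when a starting point for HEM can be found.

In this paper, we ask what happens to this ladder of thresholds when the vertices really do vary in every direction. We show that it collapses to its two ends. The logistic link exposes every monomial of odd degree in the embedding, and these monomials remove all ambiguity except changes of sign.

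There are three contributions. First, we prove that three rounds of reweighted graph projection identify a vertex up to the sign symmetries of the embedding distribution, apart from an explicit exceptional set. We also determine what a single projection loses. Second, we find the limiting risk of efficient link prediction. The lower bound is a reduction from noisy XOR, so it covers all polynomial-time methods, and it allows hyperedges of every size. Third, in the absence of sign symmetry, we remove both the initialization requirement and the logarithmic factor from the estimation rate of Zhen and Wang. To our knowledge, this role of sign symmetry has not been noticed before.

Section 2 introduces the model and its sign group. Section 3 describes the method, and Section 4 states the theory. Section 5 works out some examples, Section 6 concludes, and the Appendix contains all proofs.

## 2 Preliminaries

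Fix $m\ge3$ and $r\ge1$. Write $x*y$ for the entrywise product, and $x^\nu=\prod_l x_l^{\nu_l}$ for $\nu\in\mathbb N^r$. We call $\nu$ odd or even according to the parity of $|\nu|=\sum_l\nu_l$. For arrays, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ denote the Euclidean inner product and norm, with every index that ranges over $[n]$ averaged instead of summed. Constants $c,C>0$ may depend on $m$, $r$ and the distribution $\mu$ below.

The embedding $\boldsymbol\alpha$ has independent rows $\alpha_1,\dots,\alpha_n\sim\mu$. Let $\alpha_S$ be the entrywise product of the $\alpha_i$ with $i\in S$, and let $\sigma(t)=(1+e^{-t})^{-1}$. Under HEM, the indicators $a_S$ of the sets with $1\le|S|\le m$ are independent given $\boldsymbol\alpha$, with

$$P(a_S=1\mid\boldsymbol\alpha)=s_nw_S,\qquad w_S=\sigma\big(r^{-(m-|S|)/2}\langle\mathbf 1,\alpha_S\rangle\big).$$

The power of $r$ comes from the null vertex. Put $d=s_nn^{m-1}$, which is the order of the average degree. Let $\mathcal A$ be the symmetric adjacency tensor on $[n]^m$ of the hyperedges of size $m$, with zeros where an index repeats. For an $n\times r$ matrix $\mathbf b$, write $\Theta(\mathbf b)=\sum_j\mathbf b_{\cdot j}^{\otimes m}$.

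**Assumption A.** The support $D$ of $\mu$ lies in the ball of radius $c_0$ about the origin and has positive Lebesgue measure. The coordinate hyperplanes have $\mu$-measure zero.

This holds for every compactly supported density, and it also allows atoms. With $Z\sim\mu$, define the *sign group*

$$G=\{g\in\{\pm1\}^r:\ g*Z\text{ has the same law as }Z\}.$$

Define the link function and its average over $G$ by

$$w(x_1,\dots,x_m)=\sigma(\langle\mathbf 1,x_1*\cdots*x_m\rangle),\qquad \bar w(x_1,\dots,x_m)=\frac1{|G|}\sum_{g\in G}\sigma(\langle g,x_1*\cdots*x_m\rangle),$$

and set $\Delta=\int(w-\bar w)^2\,d\mu^{\otimes m}$. Let $\Lambda$ be the set of odd $\nu$ with $g^\nu=1$ for all $g\in G$. Write $x\sim x'$ if $x^\nu=x'^\nu$ for all $\nu\in\Lambda$, and put $\mathcal N=\{x:-x\in G*x\}$.

**Lemma 1.** *We have $x\sim x'$ if and only if $x'\in G*x$ or $x,x'\in\mathcal N$. The function $\bar w$ depends only on the equivalence classes of its arguments. Under Assumption A, $\Delta=0$ if and only if $G$ is trivial.*

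If $G$ is trivial, then $\sim$ is equality. If $-\mathbf 1\in G$, all points are equivalent and $\bar w\equiv1/2$. If $-\mathbf 1\notin G$, then $\mathcal N$ lies in the coordinate hyperplanes.

## 3 Community detection by reweighted projection

The method first computes a profile for each vertex and then groups similar profiles. It uses $s_n$, but neither $\mu$ nor $G$. Version I is designed for $d\to\infty$, and Version II for $s_nn^{m/2}\to\infty$. Put $d_*=d$ in Version I and $d_*=s_n^2n^m$ in Version II, and let $L=\lceil\log d_*\rceil$.

### 3.1 Vertex profiles

Let $\mathcal M$ be the set of matrices $X\in[0,1]^{n\times n}$ of the form $X_{ij}=\langle p_i,q_j\rangle$, with vectors of any dimension satisfying $\|p_i\|^2,\|q_j\|^2\le L$. The Euclidean projection $\operatorname{Proj}$ onto $\mathcal M$ is a semidefinite program. Its analysis follows the use of Grothendieck's inequality by Guédon and Vershynin (2016).

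In Version I, start from $\hat\xi_{0,i}=0$. For $t=0,1,2$ and each vertex $u$, compute

$$\hat\phi_u(l)=\exp(\langle\hat\xi_{t,u},\hat\xi_{t,l}\rangle_n-1),\qquad Y_u=\frac{\mathcal A\times_3\hat\phi_u^\top\cdots\times_m\hat\phi_u^\top}{s_nn^{m-2}},$$

and set $\hat\xi_{t+1,i}=(\operatorname{Proj}(Y_u)_{il})_{u,l\in[n]}$. The output is $\hat\xi_i=\hat\xi_{3,i}$. The first round is the usual weighted graph projection. Later rounds favor hyperedges whose remaining vertices resemble $u$. This is a nonlinear relative of tensor power iteration, and its use of earlier features to expose later ones recalls the staircase mechanism of Abbe et al. (2022).

Version II uses the diagonal-removed Gram matrix, as in Ke et al. (2019). Set $B_{ii}=0$ and

$$B_{ij}=\frac{(m-1)!}{s_n^2n^{m-1}}\sum_Ta_{T\cup\{i\}}a_{T\cup\{j\}}\qquad(i\ne j),$$

where $T$ ranges over the $(m-1)$-sets avoiding $i$ and $j$. Let $\hat\xi_i$ be row $i$ of $\operatorname{Proj}(B)$.

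In both versions, put $\hat\rho_{ij}=\|\hat\xi_i-\hat\xi_j\|_n$.

### 3.2 Link probabilities and communities

To estimate link probabilities, draw $L$ vertices at random as anchors, and assign each vertex to its nearest anchor in $\hat\rho$. Let $\hat w$ be the average of $\mathcal A/s_n$ over each product of $m$ cells, truncated to $[0,1]$.

To estimate $K$ communities, call $i$ a *core vertex* if $\hat\rho_{ij}\le3/L$ for at least $n\exp(-\sqrt L)$ vertices $j$. Run single linkage on the core vertices until $K$ clusters remain, and label the other vertices arbitrarily. Denote the result by $\hat\psi$. This is a form of robust single linkage (Chaudhuri and Dasgupta, 2010).

### 3.3 Refining the embedding

This step also uses $r$ and $c_0$. Let $\widetilde\Theta$ be $\sigma^{-1}(\hat w)$ truncated to $[-c_0^m,c_0^m]$. Let $U$ consist of the $r$ leading left singular vectors of its mode-1 unfolding, scaled so that $U^\top U=nI$. Minimize $\|\Theta(UQ)-\widetilde\Theta\|_n$ over a grid of mesh $1/n$ of $r\times r$ matrices with $\|Q\|_F\le c_0+1$.

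Let $\mathcal B$ be the set of $n\times r$ matrices whose rows have norm at most $c_0$. Starting from the projection of $UQ$ onto $\mathcal B$, run projected gradient descent over $\mathcal B$ on

$$\ell(\mathbf b)=n^{-m}\sum_{I\in[n]^m\text{ with distinct entries}}\Big[\log\big(1+e^{\Theta(\mathbf b)_I}\big)-s_n^{-1}\mathcal A_I\,\Theta(\mathbf b)_I\Big].$$

Gradients are taken with respect to $\langle\cdot,\cdot\rangle_n$. After $\lceil\log n\rceil^3$ steps of size $1/\log n$, output $\hat{\boldsymbol\alpha}$. For fixed $m$ and $r$, every step of this section takes polynomial time.

## 4 Asymptotic theory

### 4.1 Identification by projections

The population form of Version I starts from $\xi_0=0$. For $u,x,y,z\in D$, let

$$\phi_t(u,z)=\exp(\langle\xi_t(u),\xi_t(z)\rangle-1),\qquad W_t(u,x,y)=\int w(x,y,z_3,\dots,z_m)\prod_{k=3}^m\phi_t(u,z_k)\,\mu(dz_k),$$

and define $\xi_{t+1}(x)=W_t(\cdot,x,\cdot)\in L^2(\mu\otimes\mu)$. By induction, $\phi_t$ and $W_t$ take values in $[0,1]$, and all these maps are Lipschitz. Let $G_-\supseteq G$ be the group of sign vectors that preserve the odd moments of $\mu$.

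**Theorem 1.** *Under Assumption A, the following hold for $x,x'\in D$.*

*(a) $\xi_3(x)=\xi_3(x')$ if and only if $x\sim x'$.*

*(b) Suppose $-\mathbf 1\notin G$ and $x,x'$ have no zero coordinate. Then $\xi_1(x)=\xi_1(x')$ if and only if $x'\in G_-*x$.*

Theorem 1 is the main structural result. Part (b) describes exactly what the projected graph loses. Part (a) shows that two further rounds restore everything not protected by a symmetry of $\mu$, however large $m$ and $r$ are.

### 4.2 Consistency in estimation

For an estimator $\tilde w$ with values in $[0,1]$, put

$$R_n(\tilde w)=\binom nm^{-1}\sum_{|S|=m}(\tilde w_S-w_S)^2.$$

These sets make up all but a fraction $O(1/n)$ of the potential hyperedges. A procedure is *efficient* if it is computed by randomized circuits of polynomial size. This includes all polynomial-time algorithms.

**Assumption B (noisy XOR).** Select each $m$-subset of $[N]$ independently with probability $p$. In the planted model, draw $x$ uniformly from $\{\pm1\}^N$ and label each selected $S$ by $\prod_{i\in S}x_i$, flipped independently with probability $\eta$. In the null model, the labels are independent and uniform. For all fixed $\eta\in(0,1/2)$ and $\epsilon>0$, if $p\le N^{-m/2-\epsilon}$, then every efficient test has distinguishing advantage $o(1)$.

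Assumption B is a standard conjecture, going back to Feige (2002) and Alekhnovich (2003). It is supported by statistical query and sum-of-squares lower bounds (Feldman et al., 2018; Kothari et al., 2017). We use it only for impossibility statements.

**Theorem 2.** *Suppose Assumption A holds.*

*(a) If $d\to\infty$, Version I satisfies $R_n(\hat w)\le\Delta+o_p(1)$.*

*(b) If $s_nn^{m/2}\to\infty$, Version II satisfies $R_n(\hat w)=o_p(1)$.*

*(c) If Assumption B holds and $n^{1-m}\le s_n\le n^{-m/2-\epsilon}$ for some $\epsilon>0$, then every efficient estimator satisfies $R_n(\tilde w)\ge\Delta-o_p(1)$.*

Thus the best efficient risk stays at $\Delta$ throughout the range between $n^{1-m}$ and $n^{-m/2}$, and then drops to zero. In (c), the estimator may know $\mu$ and use hyperedges of all sizes, so the null vertex does not remove the obstruction. Without computational limits, Theorem 1 of Zhen and Wang (2023) gives zero limiting risk once $d\gg\log n$. Under Assumption B, HEM therefore has a polynomial statistical–computational gap exactly when $G$ is nontrivial.

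**Theorem 3.** *Suppose Assumption A holds. Use Version I if $G$ is trivial and $d\to\infty$, or Version II if $s_nn^{m/2}\to\infty$. In either case,*

$$\min_\Pi\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\Pi\|_n=O_p(d^{-1/2}),\qquad\|\Theta(\hat{\boldsymbol\alpha})-\Theta(\boldsymbol\alpha)\|_n=O_p(d^{-1/2}).$$

*Here $\Pi$ ranges over permutation matrices for odd $m$, and over signed permutation matrices for even $m$.*

The corresponding rate of Zhen and Wang is $(\log n/d)^{1/2}$. The condition $d\to\infty$ cannot be relaxed, since at bounded $d$ a positive fraction of the vertices lie in no hyperedge.

### 4.3 Consistency in community detection

**Assumption C.** The support $D$ has finitely many connected components $D_1,\dots,D_K$, with $K\ge2$. The community of vertex $i$ is $\psi_i=k$ when $\alpha_i\in D_k$.

Let $\operatorname{err}(\psi,\hat\psi)$ be the fraction of misclassified vertices under the best relabeling. Note that $G$ permutes the components.

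**Theorem 4.** *Suppose Assumptions A and C hold.*

*(a) Suppose that $G$ fixes every $D_k$ and at most one $D_k$ meets $\mathcal N$, as happens when $G$ is trivial. If $d\to\infty$, Version I satisfies $\operatorname{err}(\psi,\hat\psi)=o_p(1)$.*

*(b) If $s_nn^{m/2}\to\infty$, Version II satisfies $\operatorname{err}(\psi,\hat\psi)=o_p(1)$.*

*(c) Suppose that $-\mathbf 1\in G$ or that $G$ moves some $D_k$. Under the conditions of Theorem 2(c), no efficient estimator has error $o_p(1)$.*

If $D$ avoids the coordinate hyperplanes, every nontrivial sign change in $G$ moves every community. The theorem is then a complete dichotomy: the threshold is $n^{1-m}$ for trivial $G$, and $n^{-m/2+o(1)}$ otherwise. In general, one case is left undecided, in which $-\mathbf 1\notin G$, every community is fixed, and two of them meet the null set $\mathcal N$. Theorem 2 still applies there.

## 5 Examples

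**Example 1: perturbed block models.** Take distinct centers $C_k$ with proportions $\pi_k$, and add independent noise uniform on a small ball of fixed radius $\tau>0$ about the origin. This is a bounded version of the simulation design of Zhen and Wang. The noise is invariant under sign changes, and its characteristic function is nonzero on a dense set. Hence $G$ is the sign group of $\sum_k\pi_k\delta_{C_k}$, which is trivial for generic centers. In contrast, the centers $(1,1)$ and $(1,-1)$ in equal proportions have threshold $n^{-m/2+o(1)}$. Changing the proportions to $0.51$ and $0.49$ lowers it to $n^{1-m}$.

**Example 2: heterogeneity removes a barrier.** Let $m=r=3$, and take the three cyclic shifts of $(2,-1,-1)$ in equal proportions, indexed by $\mathbb Z_3$. At $\tau=0$, the logit of a triple is $6$ if its labels sum to zero, and $-3$ otherwise. All pairwise marginals of the triples are constant, and Theorem 1.13 of Kunisky (2024) gives a low-degree barrier for this layer at $s_n\asymp n^{-3/2}$. Yet $G$ is trivial. For every fixed $\tau\in(0,1/2)$, Theorem 4 recovers the communities once $s_n\gg n^{-2}$. In particular, Theorem 1 fails without the positive-measure condition in Assumption A.

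**Example 3: one projection is not enough.** Let $Z=(\epsilon_1U_1,\epsilon_2U_2)$, where $U$ is uniform on $[1,2]^2$. The signs are independent of $U$, with probabilities $(3+\epsilon_1+\epsilon_1\epsilon_2)/12$. Here $G$ is trivial, while $G_-=\{1\}\times\{\pm1\}$. The limiting profiles in the projected graph merge the four communities into two pairs, and Version I separates all four.

## 6 Conclusion

When embeddings vary in all directions, the sign group determines what can be estimated efficiently in HEM. A trivial group permits recovery at any diverging degree, whereas a nontrivial group conceals an instance of noisy XOR. Our results keep $m$, $r$ and $\mu$ fixed, and the constants must deteriorate as $\mu$ approaches a symmetric distribution. It would be useful to describe that crossover, to allow a growing dimension, and to replace the semidefinite programs by faster spectral steps.

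## Appendix: Proofs

Write $s=s_n$. We repeatedly use the fact that a real analytic function on a Euclidean space that vanishes on a set of positive Lebesgue measure vanishes identically.

### A.1 Proof of Lemma 1

Let $\tau_x=\sum_{g\in G}(\delta_{g*x}-\delta_{-g*x})$. Its $\nu$-th moment is $2|G|x^\nu\mathbf 1\{\nu\in\Lambda\}$, so $x\sim x'$ if and only if $\tau_x=\tau_{x'}$. This measure is zero when $x\in\mathcal N$. Otherwise its positive part has support $G*x$. This proves the first claim. The second follows from symmetry and the identity

$$\bar w(x_1,\dots,x_m)-\frac12=\frac1{2|G|}\int\sigma(\langle y,x_2*\cdots*x_m\rangle)\,\tau_{x_1}(dy).$$

If $\Delta=0$, then $w=\bar w$ on $D^m$, and hence everywhere. Set $x_2=\dots=x_m=\mathbf 1$ and differentiate at $x_1=0$. This gives $|G|^{-1}\sum_gg=\mathbf 1$, so $G$ is trivial. The converse is immediate. ∎

### A.2 Proof of Theorem 1

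Put $M_\nu=EZ^\nu$ and

$$\Lambda_{t+1}=\{\nu\text{ odd}:\ E[Z^\nu\mid\xi_t(Z)]\text{ is not almost surely zero}\}.$$

We first show that, for $x,x'\in D$,

$$\xi_{t+1}(x)=\xi_{t+1}(x')\iff x^\nu=x'^\nu\ \text{ for all }\nu\in\Lambda_{t+1}.\tag{1}$$

The function $\sigma$ is holomorphic and bounded in a strip around the real axis, and $D$ is bounded. Thus $y\mapsto W_t(u,x,y)$ is real analytic on $\mathbb R^r$. The left side of (1) says that these functions agree for $x$ and $x'$ at all $u,y\in D$. Equivalently, their Taylor series at $y=0$ agree for every $u\in D$.

Now $\sigma(v)=\frac12+\frac12\tanh(v/2)=\frac12+\sum_{k\text{ odd}}b_kv^k$ near zero. Every such $b_k$ is nonzero, because the Bernoulli numbers of even index are nonzero. The constant term of $W_t(u,x,\cdot)$ does not depend on $x$, and the other even coefficients vanish. For odd $\nu$, the coefficient of $y^\nu$ is

$$b_{|\nu|}\binom{|\nu|}{\nu}x^\nu\,J_\nu(u)^{m-2},\qquad J_\nu(u)=\int z^\nu\phi_t(u,z)\,\mu(dz).$$

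It remains to show that $J_\nu\equiv0$ on $D$ exactly when $\nu\notin\Lambda_{t+1}$. We use the standard universality argument for Taylor kernels (Christmann and Steinwart, 2010). Let $\lambda$ be the image of the signed measure $z^\nu\mu(dz)$ under $\xi_t$, so that $\nu\notin\Lambda_{t+1}$ means $\lambda=0$. Clearly $\lambda=0$ gives $J_\nu\equiv0$. Conversely, if $J_\nu\equiv0$, then

$$0=\int u^\nu J_\nu(u)\,\mu(du)=e^{-1}\sum_{k\ge0}\frac1{k!}\Big\|\int v^{\otimes k}\lambda(dv)\Big\|^2.$$

So $\lambda$ annihilates all polynomials in continuous linear functionals. These are dense in the continuous functions on the compact set $\xi_t(D)$, by the Stone–Weierstrass theorem. Hence $\lambda=0$, which proves (1).

If $\xi_t$ is $G$-invariant and $g^\nu=-1$ for some $g\in G$, then $E[Z^\nu\mid\xi_t(Z)]=0$. By (1) and induction, every $\xi_t$ is $G$-invariant and $\Lambda_t\subseteq\Lambda$. If $-\mathbf 1\in G$, then $\Lambda$ is empty and (a) follows.

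Assume now that $-\mathbf 1\notin G$. Let $D^\circ$ be the set of points of $D$ with no zero coordinate. For $x,x'\in D^\circ$, let $h=x'/x$, computed entrywise.

*First round.* We have $\Lambda_1=\{\nu\text{ odd}:M_\nu\ne0\}$. This set contains some $\nu_0$, since moments determine $\mu$ and $\mu$ is not symmetric under $-\mathbf 1$. For each coordinate $l$, dominated convergence gives

$$0\ne M_{\nu_0}=\lim_{j\to\infty}E\big[Z^{\nu_0}\{1-(1-Z_l^2/c_0^2)^j\}\big].$$

Expanding the power shows that $\nu_0+2k\mathbf e_l\in\Lambda_1$ for some $k\ge1$. Therefore, if $h^\nu=1$ for all $\nu\in\Lambda_1$, then $h_l^{2k}=1$, and $h$ is a sign vector. A sign vector has this property exactly when it belongs to $G_-$. This proves (b).

*Second round.* The tower property gives $\Lambda_1\subseteq\Lambda_2$. By (1), $z^{\nu_0}$ is constant on the fibers of $\xi_1$, so by compactness it is a continuous function of $\xi_1(z)$. If $\nu$ is even and $M_\nu\ne0$, then

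$$E[Z^{\nu_0+\nu}\mid\xi_1(Z)]=Z^{\nu_0}E[Z^\nu\mid\xi_1(Z)].$$

The first factor is almost surely nonzero, and the second has nonzero mean. Thus $\nu_0+\nu\in\Lambda_2$. Consequently, $\xi_2(x)=\xi_2(x')$ forces $h$ to be a sign vector with $h^\nu=1$ whenever $M_\nu\ne0$, for both odd and even $\nu$. Then $h*Z$ and $Z$ have the same moments, so $h\in G$.

*Third round.* For $\nu\in\Lambda$, the monomial $z^\nu$ is now constant on the fibers of $\xi_2$ in $D^\circ$. This set is $\sigma$-compact and has full measure, so $Z^\nu$ is almost surely a Borel function of $\xi_2(Z)$. Hence $E[Z^\nu\mid\xi_2(Z)]=Z^\nu\ne0$ almost surely, and $\Lambda_3=\Lambda$. Part (a) follows from (1). ∎

### A.3 Accuracy of the profiles

We also write $w$ and $\bar w$ for the tensors on $[n]^m$ obtained by evaluating these functions at the $\alpha_i$.

**Lemma 2.** *Let $d\ge1$. With probability tending to one, for all $v_1,\dots,v_m\in[-1,1]^n$,*

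$$\big|\langle\mathcal A-E[\mathcal A\mid\boldsymbol\alpha],\ v_1\otimes\cdots\otimes v_m\rangle_n\big|\le Cs\big(\|v_1\|_nd^{-1/2}+d^{-1}\big).$$

*Proof.* Let $\delta\le1$ be the smallest power of two that is at least $\max(\|v_1\|_n,d^{-1/2})$. Round the entries of $v_1$ to adjacent multiples of $\delta$, and those of the other vectors to $\pm1$, independently and without bias. By multilinearity, it suffices to bound the form at the rounded vectors.

After rounding, $v_1/\delta$ is an integer vector of Euclidean norm at most $2\sqrt n$. There are therefore at most $C^n$ rounded tuples for each of the $O(\log n)$ values of $\delta$. For one tuple, the form equals $n^{-m}\sum_S(a_S-sw_S)c_S$, where $|c_S|\le m!$ and $\sum_Sc_S^2\le C\delta^2n^m$. Bernstein's inequality bounds it by $Cn^{-m}(\delta\sqrt{sn^mt}+t)$ with probability at least $1-2e^{-t}$. Take $t$ to be a large multiple of $n$, and apply a union bound. ∎

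In particular, after accounting for repeated indices,

$$\zeta:=\sup_{v_k\in[-1,1]^n}|\langle\mathcal A/s-w,\ v_1\otimes\cdots\otimes v_m\rangle_n|=O_p(d^{-1/2}+n^{-1}).\tag{2}$$

The supremum also covers weights that depend on the data, so no sample splitting is needed.

In Version I, put $\xi=\xi_3$. In Version II, put $\xi(x)=\kappa(x,\cdot)\in L^2(\mu)$, where

$$\kappa(x,x')=\int w(x,z)w(x',z)\,\mu^{\otimes(m-1)}(dz).$$

In both cases, let $\rho(x,x')=\|\xi(x)-\xi(x')\|$.

In Version II, $\rho(x,x')=0$ implies $\kappa(x,x)-2\kappa(x,x')+\kappa(x',x')=0$. Then $w(x,\cdot)=w(x',\cdot)$ on $D^{m-1}$, so $\langle x-x',z_2*\cdots*z_m\rangle=0$ there. Fix $z_3,\dots,z_m\in D^\circ$. Since $D$ spans $\mathbb R^r$, we get $x=x'$. Thus $\rho$ is a metric on $D$ in this version.

**Lemma 3.** *Suppose $d_*\to\infty$. In either version, there are random variables $e_i\ge0$ such that*

$$|\hat\rho_{ij}-\rho(\alpha_i,\alpha_j)|\le e_i+e_j\quad\text{for all }i,j,\qquad n^{-1}\sum_ie_i^2=O_p(d_*^{-c}).$$

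*Proof.* Let $\omega$ be the Wasserstein-1 distance between $\mu$ and the empirical law of the $\alpha_i$. Partitioning into cubes gives $\omega=O_p(n^{-1/(r+2)})$. Replacing $\mu$ by the empirical law changes each Lipschitz integral below by $O(\omega)$, uniformly. Note that $d_*\le n^m$.

For a matrix $Y$, put $\|Y\|_\square=n^{-2}\max_{v,v'\in\{\pm1\}^n}|v^\top Yv'|$. Grothendieck's inequality gives $|\langle Y,X\rangle_n|\le2L\|Y\|_\square$ for all $X\in\mathcal M$. Hence, for $X\in\mathcal M$,

$$\|\operatorname{Proj}(Y)-X\|_n^2\le2\langle Y-X,\operatorname{Proj}(Y)-X\rangle_n\le8L\|Y-X\|_\square.\tag{3}$$

Minimizing the squared distance only to accuracy $1/n$ adds $1/n$ to this bound, which is harmless.

*Version I.* Let $X_u=(W_t(\alpha_u,\alpha_i,\alpha_l))_{i,l}$. We claim that $X_u\in\mathcal M$ for large $L$. Multiply $(x,y)\mapsto\sigma(\langle x*y,z\rangle)$ by a fixed smooth cutoff equal to one on $D^2$. Its Fourier transform has bounded $L^1$ norm, uniformly for bounded $z$. On $D^2$, the function is therefore an integral of kernels $\cos(p^\top x+q^\top y+\vartheta)$ against a measure of mass at most $C$. Each kernel is an inner product of two unit vectors, depending on $x$ and $y$ respectively. Averaging over $z$ proves the claim.

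Set $\xi^*_{0,i}=0$, $\xi^*_{t+1,i}=((X_u)_{il})_{u,l}$, and $E_t=n^{-1}\sum_i\|\hat\xi_{t,i}-\xi^*_{t,i}\|_n^2$. All these profiles have norm at most one, and

$$\langle\xi^*_{t,i},\xi^*_{t,j}\rangle_n=\langle\xi_t(\alpha_i),\xi_t(\alpha_j)\rangle+O(\omega).\tag{4}$$

The average over $u,l$ of $|\hat\phi_u(l)-\phi_t(\alpha_u,\alpha_l)|$ is thus at most $2\sqrt{E_t}+C\omega$. By (2),

$$\|Y_u-X_u\|_\square\le\zeta+\frac{m-2}n\sum_l|\hat\phi_u(l)-\phi_t(\alpha_u,\alpha_l)|+C\omega.$$

Now (3) gives $E_{t+1}\le CL(\zeta+\omega+\sqrt{E_t})$. Since $E_0=0$, we obtain $E_3=O_p(d^{-c})$. By (4), we may take $e_i=\|\hat\xi_{3,i}-\xi^*_{3,i}\|_n+C\sqrt\omega$.

*Version II.* Condition on $\boldsymbol\alpha$. The matrix $X=(\kappa(\alpha_i,\alpha_j))_{i,j}$ belongs to $\mathcal M$, and $\|EB-X\|_\square\le C(\omega+n^{-1})$.

For $V\subseteq[n]$, let $B^V$ retain the terms of $B$ with $i,j\in V$ and $T\cap V=\emptyset$. Then $B$ is $2^{m+1}$ times the average of $B^V$ over all $V$. For fixed $V$, the contributions of different $T$ are independent. With $n_T=\sum_{i\in V}a_{T\cup\{i\}}$, the contribution of $T$ to a bilinear form in sign vectors is at most $n_T(n_T-1)$ in absolute value, before normalization. The $k$-th factorial moment of $n_T$ is at most $(sn)^k$, so

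$$En_T^2(n_T-1)^2\le C\{(sn)^2+(sn)^4\}.$$

Symmetrization and the sub-Gaussian maximal inequality over the $4^n$ pairs of sign vectors give

$$E\|B^V-EB^V\|_\square\le\frac{C\sqrt{n^m\{(sn)^2+(sn)^4\}}}{s^2n^{m+1}}\le C(d_*^{-1/2}+n^{1-m/2}).$$

Average over $V$, apply (3), and take $e_i=\|\hat\xi_i-X_{i\cdot}\|_n+C\sqrt\omega$. ∎

### A.4 Proofs of Theorems 2(a,b) and 4(a,b)

*Link probabilities.* Let $\mathsf P$ denote averaging over products of cells. Applying (2) to indicator vectors gives

$$\|\hat w-\mathsf Pw\|_n^2\le\|\hat w-\mathsf Pw\|_{n,1}\le L^m\zeta=o_p(1),$$

where $\|\cdot\|_{n,1}$ is the mean absolute entry. If $u(i)$ is the anchor assigned to $i$, Lemma 3 gives

$$\rho(\alpha_i,\alpha_{u(i)})\le\min_{u\text{ anchor}}\rho(\alpha_i,\alpha_u)+2e_i+2\max_{u\text{ anchor}}e_u.$$

The anchors become dense in $D$, and $\max_ue_u^2=O_p(Ld_*^{-c})$. So the left side is $o_p(1)$ on average over $i$.

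In Version I, Theorem 1, Lemma 1 and compactness show that $\bar w$ is uniformly continuous with respect to $\rho$. Evaluating $\bar w$ at the anchors thus gives a block-constant tensor within $o_p(1)$ of $\bar w$. Since $\mathsf P$ is an orthogonal projection,

$$\|w-\mathsf Pw\|_n\le\|w-\bar w\|_n+o_p(1)=\sqrt\Delta+o_p(1).$$

In Version II, the same argument applies with $w$ in place of $\bar w$. Repeated indices affect the squared error by $O(1/n)$. This proves Theorem 2(a,b).

*Communities.* In either case of Theorem 4(a,b), distinct components are at positive $\rho$-distance, by Lemma 1, Theorem 1 and compactness. The following statements hold with probability tending to one.

Call $i$ good if $e_i\le1/L$. By Lemma 3, fewer than $n\exp(-\sqrt L)$ vertices are not good. Cover $D$ by $O(L^r)$ sets of $\rho$-diameter at most $1/L$. If one such set contains at least $n\exp(-\sqrt L)$ good vertices, they are all core vertices. Hence all but $o(n)$ vertices are both good and core.

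Each core vertex $i$ has a good vertex $j$ with $\hat\rho_{ij}\le3/L$, where we take $j=i$ if $i$ is good. Put $x_i=\alpha_j$. Then $|\hat\rho_{ii'}-\rho(x_i,x_{i'})|\le8/L$ for all core vertices $i,i'$. The points $x_i$ become dense in $D$, because every open ball centered in $D$ has positive mass.

Fix $\epsilon>0$ smaller than half the least $\rho$-distance between components, and join core vertices with $\hat\rho_{ii'}\le\epsilon$. No edge joins different $D_k$. Connectedness of $D_k$ and density of the $x_i$ imply that $\{i:x_i\in D_k\}$ is connected. Single linkage returns exactly these $K$ sets, and so labels every good core vertex correctly. ∎

### A.5 Proof of Theorem 3

Section A.4 gives $\|\hat w-w\|_n=o_p(1)$, and hence $\|\widetilde\Theta-\Theta(\boldsymbol\alpha)\|_n=o_p(1)$. Moreover, $\boldsymbol\alpha^\top\boldsymbol\alpha/n$ converges to the positive definite matrix $EZZ^\top$. Its entrywise $(m-1)$-th power is also positive definite. The normalized mode-1 unfolding of $\Theta(\boldsymbol\alpha)$ therefore has rank $r$, with $r$-th singular value bounded away from zero.

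Singular subspace perturbation gives $\|\boldsymbol\alpha-UQ_0\|_n=o_p(1)$ for $Q_0=U^\top\boldsymbol\alpha/n$. The grid minimizer thus satisfies

$$\Big\|\sum_jQ_{\cdot j}^{\otimes m}-\sum_j(Q_0)_{\cdot j}^{\otimes m}\Big\|_F=o_p(1).$$

For $m\ge3$, a sum of the $m$-th tensor powers of $r$ linearly independent vectors has a unique decomposition into $r$ rank-one terms (Kruskal, 1977). Both $Q$ and $Q_0$ are bounded, and $Q_0$ is uniformly nonsingular. By compactness, $Q-Q_0\Pi=o_p(1)$ for an admissible $\Pi$. Replacing $\boldsymbol\alpha$ by $\boldsymbol\alpha\Pi$, we may assume that the initial iterate is within $o_p(1)$ of $\boldsymbol\alpha$.

The rest is a contraction argument of the kind used by Chen and Wainwright (2015). Let $\bar\ell=E[\ell\mid\boldsymbol\alpha]$, so that $\nabla\bar\ell(\boldsymbol\alpha)=0$. At $\mathbf b\in\mathcal B$, let $\dot\Theta$ and $\ddot\Theta$ be the derivatives of $\Theta$ in a direction $\mathbf h$. Then

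$$\nabla^2\bar\ell(\mathbf b)[\mathbf h,\mathbf h]=n^{-m}\sum_{I\text{ distinct}}\big[\sigma'(\Theta(\mathbf b)_I)\dot\Theta_I^2+\{\sigma(\Theta(\mathbf b)_I)-w_I\}\ddot\Theta_I\big].$$

Since the rows of $\mathbf b$ are bounded, the first part is at most $C\|\mathbf h\|_n^2$. By Cauchy–Schwarz, the second has absolute value at most $C\|\mathbf b-\boldsymbol\alpha\|_n\|\mathbf h\|_n^2$.

For $\mathbf b$ near $\boldsymbol\alpha$, its columns $f_j$ have dual vectors $f_j^*$ of bounded norm, with $\langle f_j,f_k^*\rangle_n=\mathbf 1\{j=k\}$. Write $h_j$ for the columns of $\mathbf h$. Because $m\ge3$, contracting $\dot\Theta$ with $f_j^*$ along $m-1$ modes gives

$$h_j+(m-1)\langle h_j,f_j^*\rangle_nf_j.$$

Contracting once more gives $m\langle h_j,f_j^*\rangle_n$. Hence $\|\mathbf h\|_n\le C\|\dot\Theta\|_n$. Repeated indices contribute only $O(\|\mathbf h\|_n^2/n)$ to $\|\dot\Theta\|_n^2$. It follows that the Hessian has eigenvalues in $[c,C]$ on a fixed $\|\cdot\|_n$-ball about $\boldsymbol\alpha$, intersected with $\mathcal B$.

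Let $\mathbf b^+$ be the next iterate and $\gamma=1/\log n$. Put $\varepsilon=\|\mathbf b-\boldsymbol\alpha\|_n$ and $\varepsilon_+=\|\mathbf b^+-\boldsymbol\alpha\|_n$. The projection inequality gives

$$\varepsilon_+^2\le\langle\mathbf b-\gamma\nabla\ell(\mathbf b)-\boldsymbol\alpha,\ \mathbf b^+-\boldsymbol\alpha\rangle_n\le(1-c\gamma)\varepsilon\varepsilon_++C\gamma(\varepsilon_+d^{-1/2}+d^{-1}).$$

The last step uses the Hessian bound for $\nabla\bar\ell$. For $\nabla\ell-\nabla\bar\ell$, it uses Lemma 2 on each column, since both $\mathbf b$ and $\mathbf b^+-\boldsymbol\alpha$ have bounded entries. Therefore

$$\varepsilon_+\le\max\{d^{-1/2},\ (1-c\gamma)\varepsilon+C\gamma d^{-1/2}\}.$$

The iterates stay in the ball, and their error is $O(d^{-1/2})$ after $\lceil\log n\rceil^3$ steps. The bound for $\Theta$ follows because $\Theta$ is Lipschitz on $\mathcal B$. ∎

### A.6 Proofs of Theorems 2(c) and 4(c)

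We may assume that $G$ is nontrivial. Write $\alpha_i=g_i*\beta_i$, where $\beta_i\sim\mu$ and the uniform elements $g_i\in G$ are all independent. Define $g_S$ and $\beta_S$ as entrywise products, and put

$$F_S(g)=\sigma\big(r^{-(m-|S|)/2}\langle g,\beta_S\rangle\big),$$

so that $w_S=F_S(g_S)$. Let $\bar P$ be the model in which each $w_S$ is replaced by the mean of $F_S$ over $G$.

**Lemma 4.** *Under the conditions of Theorem 2(c), the following hold for efficient procedures, even if their circuits depend on $\boldsymbol\beta$.*

*(a) A test that accepts with probability $o(1)$ under $\bar P$ also does so under HEM.*

*(b) For any outputs $f_S\in[-1,1]$ and any nontrivial character $\chi$ of $G$,*

$$\binom nm^{-1}\sum_{|S|=m}f_S\chi(g_S)=o_p(1).$$

*Proof.* Identify $G$ with $\{\pm1\}^q$. Consider an XOR instance on $N=n+m-1$ variables with selection probability $s$, and with labels $y_S=g_S*\varepsilon_S$ in $G$. Here the $q$ coordinates of $\varepsilon_S$ are independent and equal to $-1$ with probability $\eta$. Replacing one coordinate of the labels at a time shows, by Assumption B, that this instance is indistinguishable from one with uniform labels.

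The noise operator $\mathcal TF(g)=EF(g*\varepsilon)$ preserves means over $G$, and its inverse tends to the identity as $\eta\to0$. The values of all $F_S$ are uniformly bounded away from $0$ and $1$. We can therefore fix $\eta>0$ so small that $H_S=\mathcal T^{-1}F_S$ takes values in $[0,1]$ for all $S$ and $\boldsymbol\beta$.

The last $m-1$ variables play the part of the null vertex. Given a nonempty $S\subseteq[n]$ with $|S|\le m$, add the first $m-|S|$ of them to obtain an $m$-set $S^+$. This map is injective. If $S^+$ is selected, include $S$ as a hyperedge with probability $H_S(y_{S^+})$. Otherwise omit it.

Uniform labels produce $\bar P$. In the planted case, consider the event that the $m-1$ extra variables all equal the identity. It has constant probability $|G|^{1-m}$. On this event, the hyperedges are conditionally independent with probabilities $s\,\mathcal TH_S(g_S)=sF_S(g_S)$, which is exactly HEM.

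A test violating (a) would thus distinguish the two XOR models with nonvanishing advantage. By averaging, $\boldsymbol\beta$ can be fixed in the circuit. Storing the required numbers to precision $n^{-2m}$ changes the probabilities by $o(1)$. This proves (a).

For (b), first remove $J=\lceil\log n\rceil$ randomly chosen selected sets. The number of selected sets is binomial with variance at least $cn$, so shifting it by $J$ changes its law by $o(1)$ in total variation. Collisions among $J$ fresh sets, or between them and the instance, have probability $o(1)$. So does the appearance of an extra variable in these sets. Up to total variation $o(1)$, we therefore have a full instance together with $J$ independent uniform $m$-subsets $S_1,\dots,S_J$ of $[n]$ and their labels.

Build the hypergraph from the instance, compute $f$, and form

$$J^{-1}\sum_{j=1}^Jf_{S_j}\chi(y_{S_j}).$$

For uniform labels, this is $o_p(1)$. For planted labels, it equals $E\chi(\varepsilon)$ times the average in (b), plus $o_p(1)$, and $E\chi(\varepsilon)\ge(1-2\eta)^q$. If (b) failed, thresholding its absolute value would contradict Assumption B. ∎

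*Proof of Theorem 2(c).* Fourier expansion on $G$ gives $w_S-\bar w_S=\sum_{\chi\ne1}\widehat F_S(\chi)\chi(g_S)$. The coefficients and $\bar w_S$ depend only on $\boldsymbol\beta$. Apply Lemma 4(b) with $f_S=(\tilde w_S-\bar w_S)\widehat F_S(\chi)$. It shows that the average of $(\tilde w_S-\bar w_S)(w_S-\bar w_S)$ is $o_p(1)$. Expanding the square yields

$$R_n(\tilde w)\ge\binom nm^{-1}\sum_{|S|=m}(w_S-\bar w_S)^2-o_p(1)=\Delta-o_p(1).\qquad∎$$

*Proof of Theorem 4(c).* Suppose that an efficient estimator is consistent.

First assume that $G$ moves $D_k$. Choose a nontrivial character $\chi$ that is trivial on the stabilizer of $D_k$. When $\beta_i\in D_k$, the label $\psi_i$ determines $\chi(g_i)$. For each $n$, some fixed relabeling of the estimator has error $o(1)$ with probability at least $1/K!-o(1)$. Use it to form guesses $\hat\chi_i\in\{\pm1\}$, and put

$$f_S=\prod_{i\in S}\hat\chi_i\mathbf 1\{\beta_i\in D_k\}.$$

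With probability bounded away from zero, the average in Lemma 4(b) is then $\mu(D_k)^m+o(1)$. This is a contradiction.

In the remaining case, $-\mathbf 1\in G$ and $G$ fixes all components, so $\psi$ is determined by $\boldsymbol\beta$. Under $\bar P$, every hyperedge has probability $s/2$, and the hypergraph is independent of $\psi$. The estimator then has error at least $1-\max_k\mu(D_k)-o_p(1)$. Accept when its error is below $\{1-\max_k\mu(D_k)\}/2$. This test violates Lemma 4(a). ∎

## References

Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. *COLT*.

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Chaudhuri, K. and Dasgupta, S. (2010). Rates of convergence for the cluster tree. *NeurIPS*.

Chen, Y. and Wainwright, M. J. (2015). Fast low-rank estimation by projected gradient descent. arXiv:1509.03025.

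Christmann, A. and Steinwart, I. (2010). Universal kernels on non-standard input spaces. *NeurIPS*.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.

Feldman, V., Perkins, W., and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47.

Fernandez, M., Stephan, L., and Zhu, Y. (2026). Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.

Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165.

Ke, Z. T., Shi, F., and Xia, D. (2019). Community detection for hypergraph networks via regularized tensor power iteration. arXiv:1909.06503.

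Kothari, P. K., Mori, R., O'Donnell, R., and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 18.

Kunisky, D. (2024). Low coordinate degree algorithms II: categorical signals and generalized stochastic block models. arXiv:2412.21155.

Stephan, L. and Zhu, Y. (2022). Sparse random hypergraphs: non-backtracking spectra and community detection. arXiv:2203.07346.

Zhen, Y. and Wang, J. (2023). Community detection in general hypergraph via graph embedding. *Journal of the American Statistical Association*, 118(543):1620–1629. arXiv:2103.15035.

Zhu, G., Wang, H., and Ren, M. (2026). Directed hypergraphs: tensor representation, embedding modeling, and community detection. arXiv:2611.29655.
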